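# The Essential Order of Best Approximation for the Hidden Layers of Trigonometric Neural Networks

Claude

*Autonomous unpublished manuscript*

Suzuki's three-layer networks for $2\pi$-periodic functions of $m$ variables have $n\asymp\sigma\lambda^{m+1}$ hidden units, with integer weights of size at most $\lambda$ and equally spaced thresholds. We study what these hidden layers achieve when the output weights are free. For piecewise linear units we obtain the essential order on Lipschitz classes of every order, and show that the layer saturates in $L^p$ at exactly $\sigma^{-2}\lambda^{-2-m/p}$. For a smooth target we determine the order of the whole distribution of the error. For fixed $\sigma$, one explicit linear construction has error $O(n^{-2+\varepsilon})$ almost everywhere, and its sets of slow convergence have the least possible Hausdorff dimension. The sigmoidal layer with the same weights and thresholds does not saturate at any power of $\lambda$.

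*Keywords*: Essential order of approximation; neural networks; saturation; modulus of smoothness; Diophantine approximation.

AMS Subject Classification: 41A25, 41A30, 41A40, 11J83

## 1. Introduction

The approximation ability of a neural network is understood once an upper bound and a lower bound of the same order are available. This common order is called the essential order of approximation.

Suzuki [15] constructed two explicit networks for a periodic function $f$. He took the Fejér–Korovkin mean of degree $\lambda$ and replaced each sine and cosine by a combination of piecewise linear units, or of sigmoidal units, with $\sigma$ units to a quarter period. Li and Xu [7] and Wang, Xu and Zou [16] gave upper and lower estimates for these networks. The rates in Ref. 16 stop at $\lambda^{-2}$. They also require $\sigma$ to grow with $\lambda$, and to grow faster in the sigmoidal case.

Those results concern one particular choice of output weights. We ask the following question.

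*What is the essential order of Suzuki's hidden layers themselves, that is, with the best possible output weights?*

Piecewise linear networks with a prescribed hidden layer have a general $L^2$ theory. Upper bounds are due to Petrushev [13] and to X. Liu, Mao and Xu [9], and lower bounds to Mao and Xu [11] and to Y. Liu, Mao and Xu [10]. These bounds match for quasi-uniform hidden parameters. Suzuki's parameters are far from quasi-uniform, since for $m=1$ the knots are Farey fractions. We shall see that neither general bound gives the true order.

The true order is governed by rational points. Near such a point every network in the piecewise linear layer is affine along rays, which gives a lower bound. We construct output weights for which this is the only obstruction, up to constants. We also show that the sigmoidal layer has no such limit on its order. Unsaturated rates for smooth activations are known when the hidden parameters can be designed for the purpose [8, 12]. Here they are fixed, and both small weights and thresholds outside the domain are unavailable.

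Section 2 gives the notations and the main results. Section 3 contains the lemmas, and Sec. 4 the proofs of the theorems. Section 5 concludes.

## 2. Notations and Main Results

For $x,r\in\mathbf R^m$, let $rx$ be the inner product, and let $|x|$, $\|x\|$, $|x|_\infty$ be the $\ell^1$, Euclidean and maximum norms. We write $B(x,\delta)$ for an open Euclidean ball, and put $\langle x\rangle=\min_{a\in\mathbf Z^m}|x-a|_\infty$.

Let $Q=[-\pi,\pi]^m$, with normalized Lebesgue measure $\mu$. For $0<p\le\infty$, $\|\cdot\|_p$ is the (quasi-)norm of $L^p(\mu)$. The mean of $f$ is $\bar f=\int f\,d\mu$, and its decreasing rearrangement is
$$f^*(u)=\inf\{t\ge0:\mu(|f|>t)\le u\},\qquad 0<u<1.$$
For $p\ge1$, $L^p_{2\pi}$ is the space of real $2\pi$-periodic functions with finite norm, taken continuous if $p=\infty$. The modulus of smoothness of order $k$ is $\omega_k(f,t)_p=\sup_{\|y\|\le t}\|\Delta_y^kf\|_p$. For $0<\alpha<k$ we put
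$$H^\alpha_p=\{f\in L^p_{2\pi}:\omega_k(f,t)_p\le t^\alpha\text{ for all }t>0\}.$$
The letters $c,C$ denote positive constants independent of $\lambda$. They are also independent of $\sigma$, except where $\sigma$ is said to be fixed.

**Definition 2.1 (Suzuki's hidden layers).** Let $\lambda,\sigma\in\mathbf N$, $h=\pi/(2\sigma)$, and
$$PL(t)=\min\{1,\max\{0,t\}\},\qquad SG(t)=(1+e^{2-4t})^{-1}.$$
The space $\mathcal P_{\lambda,\sigma}$ is the span on $Q$ of the constant $1$ and the units
$$PL(rx/h-j),\qquad r\in\mathbf Z^m,\quad 0<|r|_\infty\le\lambda,\quad j\in\mathbf Z,\quad -2\sigma|r|\le j<2\sigma|r|.$$
The space $\mathcal S_{\lambda,\sigma}$ is defined in the same way with $SG$. The distances in $\|\cdot\|_p$ from $f$ to these spaces are denoted by $E^P_{\lambda,\sigma}(f)_p$ and $E^S_{\lambda,\sigma}(f)_p$.

These are the units of Refs. 15 and 16, with the index shifted by $2\sigma|r|$. Since $r$ and $-r$ give the same span, the number of hidden units needed is
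$$n=2m\sigma\lambda(\lambda+1)(2\lambda+1)^{m-1}\asymp\sigma\lambda^{m+1}.$$

For $\lambda\ge4$, formula (4.1) below defines a linear operator $W_{\lambda,\sigma}:L^1_{2\pi}\to\mathcal P_{\lambda,\sigma}$. This one operator gives all the upper bounds in the first three theorems.

**Theorem 2.1.** *Let $1\le p\le\infty$, $k\in\mathbf N$ and $\alpha_p=2+m/p$. For $f\in L^p_{2\pi}$, $\lambda\ge4$ and $\sigma\ge1$,*
$$\|f-W_{\lambda,\sigma}f\|_p\le C\Big\{\omega_k\Big(f,\frac1\lambda\Big)_p+\frac1{\sigma^2\lambda^{\alpha_p}}\sum_{\nu=1}^\lambda\nu^{\alpha_p-1}\omega_k\Big(f,\frac1\nu\Big)_p\Big\},\tag{2.1}$$
*where $C=C(m,k,p)$. For fixed $\sigma$ and $0<\alpha<k$, the essential order is*
$$\sup_{f\in H^\alpha_p}E^P_{\lambda,\sigma}(f)_p\asymp
\begin{cases}\lambda^{-\alpha},&\alpha<\alpha_p,\\ \lambda^{-\alpha_p}\log\lambda,&\alpha=\alpha_p,\\ \lambda^{-\alpha_p},&\alpha>\alpha_p.\end{cases}\tag{2.2}$$

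**Theorem 2.2.** *Let $f$ be a nonconstant $2\pi$-periodic $C^\infty$ function, and let $\beta>0$. There are $c,C,u_0,\lambda_0>0$ such that, for $\lambda\ge\lambda_0$ and $1\le\sigma\le\lambda^\beta$,*
$$(f-W_{\lambda,\sigma}f)^*(u)\le\frac{C}{n^2(u+\lambda^{-m})^2},\qquad0<u<1,\tag{2.3}$$
*while every $v\in\mathcal P_{\lambda,\sigma}$ satisfies*
$$(f-v)^*(u)\ge\frac{c}{n^2(u+\lambda^{-m})^2},\qquad0<u\le u_0.\tag{2.4}$$
*Consequently,*
$$E^P_{\lambda,\sigma}(f)_p\asymp
\begin{cases}\sigma^{-2}\lambda^{-2-m/p},&1/2<p\le\infty,\\ n^{-2}\log^2\lambda,&p=1/2,\\ n^{-2},&0<p<1/2.\end{cases}\tag{2.5}$$
*The lower bounds hold for all $\sigma$ and need only $f\in C^2$.*

**Theorem 2.3.** *Let $f$ be as in Theorem 2.2 and fix $\sigma$. For almost every $x\in Q$ and every $\varepsilon>0$,*
$$|f(x)-W_{\lambda,\sigma}f(x)|=O(n^{-2+\varepsilon}).\tag{2.6}$$
*For $2<\gamma\le2m+2$ and every sequence $v_\lambda\in\mathcal P_{\lambda,\sigma}$,*
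$$\dim_H\Big\{x\in Q:\limsup_{\lambda\to\infty}\lambda^\gamma|f(x)-v_\lambda(x)|>0\Big\}\ge(m+1)\Big(1-\frac2\gamma\Big),\tag{2.7}$$
*with equality for $v_\lambda=W_{\lambda,\sigma}f$.*

**Theorem 2.4.** *Let $1\le p\le\infty$, $k\in\mathbf N$ and $0<\varepsilon<1$. For all $f\in L^p_{2\pi}$ and $\lambda,\sigma\in\mathbf N$,*
$$E^S_{\lambda,\sigma}(f)_p\le C(m,k,p,\varepsilon)\,\omega_k(f,\lambda^{-1+\varepsilon})_p.\tag{2.8}$$
*In particular, for $f\in C^\infty$ the uniform error decreases faster than every power of $\lambda$, even when $\sigma=1$.*

**Remark 2.1.** The estimates of Ref. 16 give the rate $\lambda^{-\alpha}$ for $\alpha\le2$, with $\sigma$ of order $\lambda^{(m+\alpha)/2}$ for piecewise linear units and $\lambda^{m+\alpha}$ for sigmoidal units. With free output weights, $\sigma=1$ gives this rate for all $\alpha<2+m/p$ in the first case. In the second case it gives every exponent below $\alpha$, for all $\alpha$. Thus the sigmoidal layer, which has the weaker estimates in Ref. 16, is the stronger one on smooth functions.

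**Remark 2.2.** Let $p=2$ and fix $\sigma$. No knot hyperplane has distance in $(0,h/(\sqrt m\lambda))$ from the origin, so the fill distance of the hidden parameters is at least $c/\lambda$. The upper bound of Ref. 9 therefore gives at best $\lambda^{-(m+3)/2}$. The lower bound of Ref. 10 gives at best $n^{-(m+3)/(2m)}\asymp\lambda^{-(m+4)/2-3/(2m)}$. By (2.5), the true order is $\lambda^{-(m+4)/2}$, strictly between the two.

## 3. Preliminaries

We first produce networks from trigonometric polynomials with a long period. The Fourier series used here is the classical attenuation formula for polygonal interpolation; see Ref. 4.

**Lemma 3.1.** *Let $L\in\mathbf N$, and let $T(x)=\sum_{|r|_\infty\le\lambda}a_re^{irx/L}$ be real. Then the restriction to $Q$ of*
$$\sum_{q\in\mathbf Z}\frac{T((1+4\sigma Lq)x)}{(1+4\sigma Lq)^2}$$
*belongs to $\mathcal P_{\lambda,\sigma}$.*

**Proof.** The series equals $\sum_ra_rg(rx)$, where
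$$g(t)=\sum_q(1+4\sigma Lq)^{-2}e^{i(1+4\sigma Lq)t/L}.$$
In the sense of distributions, $g''=-L^{-2}e^{it/L}\sum_qe^{2\pi iqt/h}$, which is supported on $h\mathbf Z$. So $g$ is continuous and piecewise linear with knots in $h\mathbf Z$. On $[-\pi|r|,\pi|r|]$ it is therefore a combination of $1$ and the functions $PL(t/h-j)$, $-2\sigma|r|\le j<2\sigma|r|$. Taking real parts finishes the proof. □

Fix $\chi\in C_c^\infty(\mathbf R^m)$ with $\chi=1$ on $Q$ and support in $2Q$. Fix a real even Schwartz function $\Phi$ whose Fourier transform $\int\Phi(x)e^{-i\xi x}dx$ equals $1$ on $[-\frac12,\frac12]^m$ and vanishes outside $[-1,1]^m$. Put
$$\Phi_j=2^{jm}\Phi(2^j\cdot),\qquad\Psi_0=\Phi,\qquad\Psi_j=\Phi_j-\Phi_{j-1}\quad(j\ge1).$$
For $\lambda\ge4$, define $J$ by $2^{J+2}\le\lambda<2^{J+3}$, and let $L_j=2^{J+2-j}$ for $0\le j\le J$. Thus
$$L_j\ge4,\qquad\lambda/2<2^jL_j\le\lambda.$$
For $f\in L^1_{2\pi}$ we set
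$$F=\chi\,(f-\bar f),\qquad F_j=\Psi_j*F,\qquad T_j(x)=\sum_{a\in\mathbf Z^m}F_j(x+2\pi L_ja),\tag{3.1}$$
with convolution on $\mathbf R^m$. Each frequency block is thus given, up to a factor $2$, the longest period that Lemma 3.1 allows.

**Lemma 3.2.** *For $0\le j\le J$, the function $T_j$ has the form required in Lemma 3.1 with $L=L_j$. For $1\le p\le\infty$ and $k,A\in\mathbf N$,*
$$t^k\|f-\bar f\|_p\le C\omega_k(f,t)_p\qquad(0<t\le1),\tag{3.2}$$
$$\|F-\Phi_j*F\|_{L^p(\mathbf R^m)}+\|F_j\|_{L^p(\mathbf R^m)}\le C\omega_k(f,2^{-j})_p,\tag{3.3}$$
$$|T_j(x)-F_j(x)|\le C_A\lambda^{-A}\|f-\bar f\|_1\qquad(x\in L_jQ).\tag{3.4}$$
*If $f\in C^\infty$, then for all $j\ge0$ and $y\in\mathbf R^m$,*
$$|F_j(y)|\le C_{A,f}2^{-jA}(1+|y|_\infty)^{-A}.\tag{3.5}$$

**Proof.** The coefficient of $e^{irx/L_j}$ in $T_j$ is a multiple of $\hat F_j(r/L_j)$. It vanishes unless $|r|_\infty\le2^jL_j\le\lambda$.

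Assume $\bar f=0$. By the equivalence of the modulus and the $K$-functional [5], there is a periodic $g$ with
$$\|f-g\|_p+t^k\sum_{|\nu|=k}\|D^\nu g\|_p\le C\omega_k(f,t)_p.$$
Since $|\bar g|\le\|f-g\|_p$, we may take $\bar g=0$. Poincaré's inequality then bounds $g$ and its lower derivatives by those of order $k$. This gives (3.2), and also
$$\|F-\chi g\|_{L^p(\mathbf R^m)}+t^k\|\chi g\|_{W^k_p(\mathbf R^m)}\le C\omega_k(f,t)_p.$$
The function $\Phi$ has integral $1$ and all its higher moments vanish. By Taylor's formula, $\|G-\Phi_j*G\|_{L^p}\le C2^{-jk}\|G\|_{W^k_p}$. Taking $G=\chi g$ and $t=2^{-j}$ bounds the first term of (3.3). The second follows by subtraction for $j\ge1$, and from (3.2) for $j=0$.

If $x\in L_jQ$, $y\in2Q$ and $a\ne0$, then $|x+2\pi L_ja-y|_\infty\ge L_j|a|_\infty$. Hence
$$|T_j(x)-F_j(x)|\le C\|F\|_{L^1}\,2^{jm}\sum_{a\ne0}(2^jL_j|a|_\infty)^{-A-m},$$
which gives (3.4).

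Finally, let $f\in C^\infty$, so that $\hat F$ is a Schwartz function. The derivatives of $\hat\Psi_j$ are bounded uniformly in $j$, and $\hat\Psi_j(\xi)=0$ for $|\xi|_\infty\le2^{j-2}$ when $j\ge1$. Every Schwartz seminorm of $\hat F_j$ is therefore $O(2^{-jA})$, and (3.5) follows. □

The pointwise error will be controlled by the sum
$$Z_\lambda(\xi)=\sum_{q=1}^\infty q^{-2}(1+\lambda\langle q\xi\rangle)^{-A},\qquad A>4m.$$
Note that $x\mapsto qx/h \pmod{\mathbf Z^m}$ carries $\mu$ to the uniform measure on $\mathbf R^m/\mathbf Z^m$.

**Lemma 3.3.** *We have $Z_\lambda\le2$ and*
$$\mu\{x:Z_\lambda(x/h)>t\}\le C\lambda^{-m}t^{-1/2}\qquad(t>0).\tag{3.6}$$
*If $\tau\ge1/m$ and $c_0=\inf_{q\ge1}q^\tau\langle q\xi\rangle>0$, then $Z_\lambda(\xi)=O(\lambda^{-2/\tau})$.*

**Proof.** The first bound is clear. Let $g_q$ be the $q$th term of $Z_\lambda(x/h)$. Since $A>4m$,
$$\int g_q^{1/4}d\mu\le Cq^{-1/2}\lambda^{-m},\qquad\int g_q\,d\mu\le Cq^{-2}\lambda^{-m}.$$
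Split the sum at $R=t^{-1/2}$. By Chebyshev's inequality and the subadditivity of $y^{1/4}$,
$$\mu\Big(\sum_{q\le R}g_q>\frac t2\Big)\le Ct^{-1/4}R^{1/2}\lambda^{-m},\qquad
\mu\Big(\sum_{q>R}g_q>\frac t2\Big)\le Ct^{-1}R^{-1}\lambda^{-m}.$$
This proves (3.6).

For the last assertion, the set of integers $q\ge0$ with $\langle q\xi\rangle\le t$ contains $0$ and has gaps at least $(c_0/2t)^{1/\tau}$. The sum of $q^{-2}$ over its nonzero elements is thus at most $Ct^{2/\tau}$. Therefore
$$Z_\lambda(\xi)\le C\sum_{i\ge0}2^{-iA}(2^i/\lambda)^{2/\tau}\le C\lambda^{-2/\tau}.\qquad\square$$

All our lower bounds come from the next lemma.

**Lemma 3.4.** *Let $x_0=ha/q$ with $a\in\mathbf Z^m$ and $q\in\mathbf N$. Let $0<\delta\le h/(\sqrt m\,q\lambda)$ and $B(x_0,\delta)\subset Q$. Suppose that $f$ is $C^2$ on this ball, and that $|\partial_\theta^2f|\ge\kappa>0$ there for all $\theta$ in a nonempty open subset $\Gamma$ of the unit sphere. Then for every $v\in\mathcal P_{\lambda,\sigma}$ the open set*
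$$\{x\in B(x_0,\delta):|f(x)-v(x)|>\kappa\delta^2/100\}$$
*has Lebesgue measure at least $c_\Gamma\delta^m$.*

**Proof.** Let $\theta\in\Gamma$ and $|r|_\infty\le\lambda$. Then $rx_0/h\in q^{-1}\mathbf Z$, and $|t\,r\theta/h|<1/q$ for $0<t<\delta$. On this interval, $r(x_0+t\theta)/h$ is either constant or never an integer. Hence $v(x_0+t\theta)$ is affine in $t$, and $g(t)=(f-v)(x_0+t\theta)$ satisfies $|g''|\ge\kappa$.

Put $\eta=\kappa\delta^2/100$, and suppose that $|g|\le\eta$ on a subset of $(0,\delta)$ of length greater than $\delta/2$. Some residue class modulo $\delta/4$ meets this subset in three points. The second divided difference at these points satisfies
$$\kappa/2\le|g[t_1,t_2,t_3]|\le2\eta(\delta/4)^{-2}<\kappa/2,$$
a contradiction. So $|g|>\eta$ on a set of length at least $\delta/2$. Integrate over $\Gamma$ in polar coordinates. □

We use Dirichlet's theorem in the following form: for $\xi\in\mathbf R^m$ and real $R\ge1$ there is an integer $1\le q\le R$ with $\langle q\xi\rangle\le R^{-1/m}$. The next lemma is the standard fact that rational points form a regular system in the sense of Baker and Schmidt [1]. We include the proof to show the uniformity in $\sigma$.

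**Lemma 3.5.** *Let $B(y,2\rho)\subset Q$. There are $c>0$ and $R_0\ge1$, depending only on $\rho$ and $m$, such that for $R\ge R_0$ this ball contains at least $ch^{-m}R^{m+1}$ points $ha/q$ with $q\le R$ whose mutual distances are at least $hR^{-1-1/m}$.*

**Proof.** Let $\eta=2^{-m-1}\mu(B(y,\rho))$. The points $x$ with $\langle qx/h\rangle\le R^{-1/m}$ for some $q\le\eta R$ have $\mu$-measure at most $2^m\eta$.

By Dirichlet's theorem, every other point of $B(y,\rho)$ is within $\sqrt m\,\eta^{-1}hR^{-1-1/m}$ of a point $ha/q$ with $q\le R$. That point lies in $B(y,2\rho)$ when $R$ is large. Take a maximal $hR^{-1-1/m}$-separated family of such points. The balls of radius $(1+\sqrt m/\eta)hR^{-1-1/m}$ about them cover at least half of $B(y,\rho)$. Comparing volumes gives the count. □

We now turn to the sigmoidal units, for which $2SG(t)-1=\tanh(2t-1)$. Fix an integer $A\ge2$. Let $X$ be the Banach space of complex functions $g\in C^A(\mathbf R)$ with
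$$\|g\|_X=\max_{0\le\nu\le A}\sup_t(1+t^2)|g^{(\nu)}(t)|<\infty,$$
and let
$$\mathcal D=\{\tanh(lt-b):l\in\mathbf N,\ b\text{ odd},\ 0<b<2l\}.$$
The following argument uses the Blaschke condition as in the usual proof of the Müntz–Szász theorem [14, Chap. 15].

**Lemma 3.6.** *The closed span in $X$ of the differences of elements of $\mathcal D$ contains every compactly supported $C^A$ function.*

**Proof.** For $\operatorname{Re}w>1/2$ and real $t$,
$$|\cosh(wt)|\ge c|w|^{-1}e^{|t|/2}.$$
Indeed, if $|wt|\le1$, then the left side is at least $\cos1$ and $|t|\le2$. If $|wt|>1$, it is at least $\sinh(|t|/2)\ge\frac12e^{|t|/2}(1-e^{-1/|w|})$. It follows that $\tanh(wt)-\operatorname{sgn}t$ and the first $A$ derivatives of $\tanh(wt)$ are bounded by $C|w|^{2A+1}e^{-|t|}$.

Let $\ell\in X^*$ annihilate the differences, and put
$$G(w,z)=\ell\big(\tanh(w(\cdot-z))-\tanh(\cdot-1)\big).$$
For fixed real $z$, the bounds above and Cauchy's estimates show that $w^{-2A-1}G(w,z)$ is bounded and holomorphic in $\operatorname{Re}w>1/2$.

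Let $z=b/l\in(0,2)$ with $b$ odd. Then $G(w,z)=0$ for $w=l,3l,5l,\dots$. These zeros violate the Blaschke condition, so $G(\cdot,z)\equiv0$. Thus $G(1,z)=0$ on a dense subset of $(0,2)$. Since $G(1,z)$ is holomorphic for $|\operatorname{Im}z|<\pi/2$, it vanishes identically.

Differentiation in $z$ gives $\ell(\operatorname{sech}^2(\cdot-z))=0$ for all real $z$. The Fourier transform $\pi\xi/\sinh(\pi\xi/2)$ of $\operatorname{sech}^2$ has no real zeros. Hence the tempered distribution obtained by restricting $\ell$ to the Schwartz space is zero. Mollification and the Hahn–Banach theorem finish the proof. □

An iteration over scales turns this density statement into a rate. For real $\Lambda>0$ and even $R\in\mathbf N$, let
$$U(\Lambda,R)=\operatorname{span}\{\tanh(lt-b):l\in\mathbf N,\ l\le\Lambda,\ b\text{ odd},\ |b|<lR\},$$
which is $\{0\}$ if $\Lambda<1$. Let $D(\Lambda)$ be the supremum of the distance in $C[-R,R]$ from $g$ to $U(\Lambda,R)$, over all even $R$ and all real $g$ with $\|g\|_{C^{A+1}(\mathbf R)}\le1$.

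**Lemma 3.7.** *We have $D(\Lambda)\le C_A\Lambda^{1-A}$.*

**Proof.** Clearly $D\le1$. Let $g$ and $R$ be as above. By a smooth partition of unity, $g=\sum_dg_d(\cdot-d)$ on $[-R,R]$. Here $d$ runs over the even integers in $[-R,R-2]$, each $g_d$ is supported in $[-2,4]$, and $\|g_d\|_{C^{A+1}}\le C_A$.

Functions with these two properties form a precompact subset of $X$. Given $\eta>0$, Lemma 3.6 therefore provides $K=K(A,\eta)$ such that $\|g_d-v_d\|_X\le\eta$ for some real combination $v_d$ of elements of $\mathcal D$ with $l\le K$. Since $b+ld$ is odd and $|b+ld|<lR$, we have $v_d(\cdot-d)\in U(K,R)$. Thus, on $[-R,R]$,
$$g=v+e,\qquad v\in U(K,R),\qquad e=\sum_d(g_d-v_d)(\cdot-d).$$
The weight in the norm of $X$ gives $\|e\|_{C^A(\mathbf R)}\le C\eta$, with $C$ independent of $R$.

Using the one-dimensional kernels $\Psi_j$, write
$$e(t)=\sum_{j\ge0}e_j(2^jt),\qquad e_j(2^jt)=(\Psi_j*e)(t).$$
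Taylor's formula gives $\|e_j\|_\infty\le C_A\eta2^{-jA}$. Since $e_j$ has spectrum in $[-1,1]$, Bernstein's inequality gives $\|e_j\|_{C^{A+1}}\le C_A'\eta2^{-jA}$. Choose $\eta$ so that $C_A'\eta=1/4$.

If $u\in U(2^{-j}\Lambda,2^jR)$, then $u(2^j\cdot)\in U(\Lambda,R)$. Approximating each $e_j$ on $[-2^jR,2^jR]$, we obtain
$$D(\Lambda)\le\frac14\sum_{j\ge0}2^{-jA}D(2^{-j}\Lambda)\qquad(\Lambda\ge K).$$
For any $\Lambda_1$, the finite number $M=\sup_{\Lambda\le\Lambda_1}\Lambda^{A-1}D(\Lambda)$ therefore satisfies $M\le\max\{K^{A-1},M/2\}$. Hence $M\le K^{A-1}$. □

## 4. Proof of the Main Results

**Network construction.** With the notation (3.1), put $\nu_{j,q}=1+4\sigma L_jq$ and
$$W_{\lambda,\sigma}f(x)=\bar f+\sum_{j=0}^J\sum_{q\in\mathbf Z}\nu_{j,q}^{-2}\,T_j(\nu_{j,q}x).\tag{4.1}$$
By Lemmas 3.1 and 3.2, this function belongs to $\mathcal P_{\lambda,\sigma}$. Separating the terms with $q=0$, we have on $Q$
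$$W_{\lambda,\sigma}f-f=(\Phi_J*F-F)+\sum_{j=0}^J(T_j-F_j)+\sum_{j=0}^J\sum_{q\ne0}\nu_{j,q}^{-2}\,T_j(\nu_{j,q}\cdot).\tag{4.2}$$
For $q\ne0$ we have $|\nu_{j,q}|\ge3\sigma L_j|q|$.

### Proof of Theorem 2.1

**Upper bound estimation.** If $|\nu|\ge L_j$, the cube $\nu Q$ is covered by at most $(2|\nu|/L_j)^m$ translates of the period cube $L_jQ$. By (3.3) and (3.4),
$$\|T_j(\nu\cdot)\|_p\le CL_j^{-m/p}\|T_j\|_{L^p(L_jQ)}\le CL_j^{-m/p}\omega_k(f,2^{-j})_p+C\lambda^{-A}\|f-\bar f\|_p.$$
The factor $L_j^{-m/p}$ is the gain from the long period. Inserting this estimate into (4.2) gives
$$\|f-W_{\lambda,\sigma}f\|_p\le C\omega_k(f,2^{-J})_p+\frac C{\sigma^2}\sum_{j=0}^J\Big(\frac{2^j}\lambda\Big)^{\alpha_p}\omega_k(f,2^{-j})_p+C(J+1)\lambda^{-A}\|f-\bar f\|_p.$$
Take $A=k+1$. By (3.2), the last term is at most $C\omega_k(f,1/\lambda)_p$. The monotonicity and doubling property of the modulus now give (2.1), and hence the upper bounds in (2.2).

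**Lower bound estimation.** Let $\delta=2^{-I}$ be the largest power of $2$ not exceeding $h/(\sqrt m\lambda)$. Choose $\varphi\in C_c^\infty(B(0,2))$ with $\varphi(x)=\|x\|^2$ on $B(0,1)$. Let $f$ be the periodic function given on $Q$ by
$$f(x)=\sum_{i=0}^I2^{-i(\alpha-m/p)}\varphi(2^ix).$$
Then
$$\omega_k(f,t)_p\le C\sum_{i\ge0}2^{-i\alpha}\min\{1,(2^it)^k\}\le Ct^\alpha,$$
so a fixed multiple of $f$ lies in $H^\alpha_p$.

On $B(0,\delta)$ we have $f(x)=\kappa\|x\|^2$ with $\kappa=\sum_{i=0}^I2^{i(\alpha_p-\alpha)}$. Lemma 3.4 with $x_0=0$ and $q=1$ gives $E^P_{\lambda,\sigma}(f)_p\ge c\kappa\delta^{\alpha_p}$. Since $2^I\asymp\lambda$, this is the lower bound in each case of (2.2). □

### Proof of Theorem 2.2

**Upper bound estimation.** Take $A>\max\{4m,\,2\beta+2m+2\}$. Let $x\in Q$ and $\xi=x/h$. Since $4\sigma=2\pi/h$,
$$T_j(\nu_{j,q}x)=\sum_{a\in\mathbf Z^m}F_j\big(x+2\pi L_j(q\xi-a)\big).$$
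For every $z\in\mathbf R^m$,
$$1+|x+2\pi L_jz|_\infty\ge c(1+L_j|z|_\infty)\ge c2^{-j}(1+\lambda|z|_\infty).$$
Applying (3.5) with $A+3$ in place of $A$, we get
$$|T_j(\nu_{j,q}x)|\le C2^{-3j}\sum_a(1+\lambda|q\xi-a|_\infty)^{-A}\le C2^{-3j}(1+\lambda\langle q\xi\rangle)^{-A}.$$
Also $\nu_{j,q}^{-2}\le C4^j(\sigma\lambda q)^{-2}$ for $q\ne0$. The first two terms of (4.2) are $O(\lambda^{-A})$, by (3.5) and (3.4). Therefore
$$|f(x)-W_{\lambda,\sigma}f(x)|\le C\lambda^{-A}+C(\sigma\lambda)^{-2}Z_\lambda(x/h).\tag{4.3}$$
By Lemma 3.3, the rearrangement of $Z_\lambda(\cdot/h)$ at $u$ is at most
$$\min\{2,\,C\lambda^{-2m}u^{-2}\}\le C\lambda^{-2m}(u+\lambda^{-m})^{-2}.$$
Since $\lambda^{-A}\le Cn^{-2}$, we obtain (2.3).

**Lower bound estimation.** The Hessian of a nonconstant periodic $C^2$ function is not identically zero. So there are a ball $B(y,3\rho)\subset Q$, a nonempty open set $\Gamma$ of directions and $\kappa>0$ such that
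$$|\partial_\theta^2f|\ge\kappa\quad\text{on }B(y,3\rho)\qquad(\theta\in\Gamma).\tag{4.4}$$

Let $R_0\le R\le\lambda^m$ and $\delta=h/(2\sqrt m\,R\lambda)$. Then $2\delta\le hR^{-1-1/m}$, so the balls of radius $\delta$ about the points of Lemma 3.5 are disjoint. For large $\lambda$ they lie in $B(y,3\rho)$. Applying Lemma 3.4 to each ball, we find a constant $0<c_1\le1$ such that
$$\mu\big(|f-v|>\kappa\delta^2/100\big)\ge ch^{-m}R^{m+1}\delta^m\ge c_1R\lambda^{-m}.$$

Let $0<u\le u_0=c_1/2$, and choose $R=R_0+u\lambda^m/c_1$. If $\lambda^m\ge2R_0$, then $R\le\lambda^m$ and $c_1R\lambda^{-m}>u$. Hence
$$(f-v)^*(u)\ge\kappa\delta^2/100\ge c(\sigma\lambda R)^{-2}\ge cn^{-2}(u+\lambda^{-m})^{-2}.$$
This proves (2.4). Finally, (2.5) follows from $\|g\|_p^p=\int_0^1g^*(u)^p\,du$, and from letting $u\to0$ when $p=\infty$. □

### Proof of Theorem 2.3

Put $\tau=2/(\gamma-2)\ge1/m$. Then $\gamma=2+2/\tau$, and the right side of (2.7) equals $(m+1)/(1+\tau)$.

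**Upper bound estimation.** For $\tau'>1/m$, let $N_{\tau'}$ be the set of $x\in Q$ such that $\langle qx/h\rangle<q^{-\tau'}$ for infinitely many $q$. For each $q$, this inequality confines $x$ to $O(q^m)$ cubes of side $O(q^{-1-\tau'})$. Thus
$$\dim_HN_{\tau'}\le\frac{m+1}{1+\tau'}<m.$$
If $x\notin N_{\tau'}$, then $\inf_qq^{\tau'}\langle qx/h\rangle>0$. By (4.3) and Lemma 3.3, the error of $W_{\lambda,\sigma}f$ at $x$ is then $O(\lambda^{-2-2/\tau'})$.

Letting $\tau'\downarrow1/m$ along a sequence proves (2.6). If $\gamma<2m+2$, the set in (2.7) for $v_\lambda=W_{\lambda,\sigma}f$ lies in $N_{\tau'}$ whenever $1/m<\tau'<\tau$. Letting $\tau'\uparrow\tau$ gives the upper bound for its dimension. If $\gamma=2m+2$, that bound is $m$ and is trivial.

**Lower bound estimation.** We use the following result of Koivusalo and Rams [6, Corollary 3.4], which extends the mass transference principle of Beresnevich and Velani [3].

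*Let $B_i$ be balls in $[0,1]^m$ whose limsup set has full measure, and let $0<s<m$. If $G_i\subset B_i$ are open sets with Hausdorff content $\mathcal H^s_\infty(G_i)\ge\operatorname{vol}(B_i)$, then $\dim_H\limsup G_i\ge s$.*

Fix a cube inside the ball of (4.4), and consider those balls
$$B_{a,q}=B\big(ha/q,\ 2\sqrt m\,hq^{-1-1/m}\big),\qquad a\in\mathbf Z^m,\ q\in\mathbf N,$$
which lie in the cube. By Dirichlet's theorem, every interior point of the cube belongs to infinitely many of them.

Put $\lambda_q=\lceil q^\tau\rceil$ and $\delta_q=h/(\sqrt m\,q\lambda_q)$. Lemma 3.4 provides an open set $G_{a,q}\subset B_{a,q}$, of volume at least $c\delta_q^m$, on which
$$|f-v_{\lambda_q}|>\kappa\delta_q^2/100\ge c\lambda_q^{-\gamma}.\tag{4.5}$$

Let $0<s<(m+1)/(1+\tau)$, so that $s<m$. For any cover with diameters $d_i$ we have $\sum d_i^s\ge(\sum d_i^m)^{s/m}$. Hence
$$\mathcal H^s_\infty(G_{a,q})\ge cq^{-s(1+\tau)},\qquad\text{whereas}\qquad\operatorname{vol}(B_{a,q})=Cq^{-m-1}.$$
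The ratio of these quantities tends to infinity. After rescaling the cube and discarding finitely many balls, the quoted result gives $\dim_H\limsup G_{a,q}\ge s$. By (4.5), this limsup set is contained in the set in (2.7). Letting $s\uparrow(m+1)/(1+\tau)$ finishes the proof. □

### Proof of Theorem 2.4

We may assume $\bar f=0$. Let $M=\lfloor\lambda^{1-\varepsilon}\rfloor$. By Jackson's theorem there is a real trigonometric polynomial $P=\sum_{|r|_\infty\le M}a_re^{irx}$ with
$$\|f-P\|_p\le C\omega_k(f,1/M)_p.$$
In particular, $|a_r|\le\|P\|_p\le C\|f\|_p$.

Fix $r$ with $0<|r|_\infty\le M$. Put $t=2rx/h$ and $R=4\sigma|r|$, so that $t\in[-R,R]$ for $x\in Q$. If $l\le\lambda/M$, $b$ is odd and $|b|<lR$, then
$$\tanh(lt-b)=2SG\Big(\frac{(lr)x}h-\frac{b-1}2\Big)-1\in\mathcal S_{\lambda,\sigma}.$$
All derivatives in $t$ of $\cos rx=\cos(ht/2)$ and $\sin rx=\sin(ht/2)$ are bounded by $1$. By Lemma 3.7 with $\Lambda=\lambda/M\ge\lambda^\varepsilon$, both functions are within $C_A\lambda^{-\varepsilon(A-1)}$ of $\mathcal S_{\lambda,\sigma}$, uniformly on $Q$. Summing over $r$ gives
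$$E^S_{\lambda,\sigma}(f)_p\le C\omega_k(f,1/M)_p+C_A\lambda^{m-\varepsilon(A-1)}\|f\|_p.$$
Choose $A$ with $\varepsilon(A-1)\ge m+k$ and apply (3.2). This proves (2.8). □

## 5. Conclusion

We have determined the essential order of best approximation from Suzuki's piecewise linear hidden layer. Its saturation order in $L^p$ is $\sigma^{-2}\lambda^{-2-m/p}$, and the obstruction lies near points $ha/q$ with small denominators. For smooth targets, a single linear operator is optimal in order in every $L^p$, $0<p\le\infty$, and minimizes the dimension of the sets of slow convergence. Replacing the piecewise linear units by Suzuki's sigmoidal units removes the saturation.

Two questions are not settled here. We have proved (2.2) only for fixed $\sigma$. Theorem 2.4 is only an upper bound, and its proof is not constructive, so the exact order of the sigmoidal layer on $H^\alpha_p$ remains to be found.
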